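# Turbo Message Passing for Compressive Robust PCA: Rigorous State Evolution and the Exact Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive robust principal component analysis (CRPCA) asks for a low-rank matrix and a sparse matrix, given linear measurements of their sum. He, Ma and Yuan proposed the improved turbo message passing (ITMP) algorithm for this problem. They derived its state evolution by assuming that the errors exchanged by its modules remain i.i.d., and gave a sufficient condition for convergence. We prove the state evolution for every fixed number of iterations without that assumption. The proof covers rotationally invariant operators and randomly subsampled orthogonal transforms, such as the DCT, under a fourth-moment condition that is also necessary. It also proves a recent Gaussian equivalence conjecture for uncompressed robust PCA. We then determine the exact sampling threshold and noise sensitivity, and show that the earlier sufficient condition can exceed the threshold by an unbounded factor.

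## I. Introduction

Many data matrices consist of a low-rank part and a small fraction of gross errors. Robust PCA separates the two [4]. In its compressive version [5], one observes only
$$y=A\,\mathrm{vec}(L+S)+\varepsilon\in\mathbb R^m ,\tag{1}$$
where $L,S\in\mathbb R^{n_1\times n_2}$ are low-rank and sparse, respectively, and $\varepsilon$ is noise. We study the regime in which the rank is proportional to $n_1$, while the number of outliers and $m$ are proportional to $n=n_1n_2$. Let $\alpha=\lim m/n$.

Building on [6], He, Ma and Yuan [1] designed ITMP, which passes messages among a linear, a sparse and a low-rank denoiser. Their Theorem 1 describes its mean square errors (MSEs) by a state evolution (SE). Their Theorem 2 shows that the SE tends to zero when $\alpha$ exceeds three constants $\alpha_1,\alpha_2,\alpha_3$.

The link between the SE and the algorithm rests on [1, Assumptions 1 and 2], which require the errors entering the nonlinear denoisers to have i.i.d. entries at every iteration. This is a hypothesis about the trajectory, and it is not literally true in general. Without compression or noise, for example, the first error entering the sparse denoiser is $L$ itself.

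This paper makes three contributions.

- **Contribution 1** *(SE without assumptions on the trajectory).* We prove the SE of ITMP at every fixed iteration (Theorem 1). Discontinuous denoisers, including the best rank-$r$ approximation, are allowed. The argument also proves Conjecture 1 of [2] (Corollary 1).
- **Contribution 2** *(Structured measurements).* The SE holds when $A$ consists of random rows of a fixed orthogonal matrix $W$, provided that $n^{-1}\sum_{a,b}W_{ab}^4\to0$. No random signs or column permutations are needed. The condition is necessary for the effective noise to be Gaussian and independent of the signal.
- **Contribution 3** *(Exact threshold).* We give a formula for a threshold $\alpha_*$ (Theorem 2). Above it, the noiseless MSE decays at least as fast as $(\alpha_*/\alpha)^t$. Below it, ITMP fails whenever its transfer functions are monotone, as [1] assumes. We also find the exact noise sensitivity and the best threshold over all denoisers (Theorem 3).

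### A. Prior Work Related to Contribution 1

For one denoiser coupled to a rotationally invariant operator, the SE of orthogonal AMP [7] can be proved by conditioning on the operator [8], [9]. This does not suffice for ITMP, whose two nonlinear denoisers also exchange messages directly, with no random matrix between them.

The difficulty is already present without compression. For that case, He, Chen, Ma, Zhang and Yuan [2] state the SE as a conjecture. Yun and Dudeja [3], extending Speicher and Wendel [10], prove its analogue for the first three steps (entrywise, spectral, entrywise), for symmetric matrices and general noise channels. These are the closest results known to us.

We replace the graph expansions of [3], [10] by Gaussian interpolation and a covariance identity, as in the Malliavin–Stein method [16], [17]. A different use of Stein's method for AMP appears in [18]. The main new step is a freeness property of the Jacobians of the three modules, which holds although they depend on the same randomness (Lemma 6).

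### B. Prior Work Related to Contribution 2

The theory in [1] concerns rotationally invariant operators, while its experiments use a subsampled DCT. Universality for structured matrices is known for separable nonlinearities [11]–[13]. Spectral denoisers are treated in [14] for matrices with independent entries. A stronger fourth-moment condition is used in [15] for basis pursuit. Earlier freeness results for Fourier-type bases [19] concern independent random matrices.

### C. Prior Work Related to Contribution 3

The conditions in [1] bound the threshold from both sides but do not coincide. For the uncompressed SE with Bayes-optimal denoisers, [2] gives an exact convergence criterion. Our formulas are two-component counterparts of the AMP threshold and noise sensitivity in [20]. Their additive form resembles the one for convex demixing of randomly rotated signals [21].

### D. Organization and Notation

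Section II describes the algorithm, Section III proves the SE, and Section IV finds the threshold. Section V compares it with the conditions of [1].

We identify $\mathbb R^{n_1\times n_2}$ with $\mathbb R^n$. The Euclidean norm is $|X|$, and we put $\langle X,Y\rangle=n^{-1}\sum_aX_aY_a$ and $\|X\|^2=\langle X,X\rangle$. For an operator $K$ on $\mathbb R^n$, put $\operatorname{tr}K=n^{-1}\operatorname{Tr}K$ and $\|K\|_2^2=\operatorname{tr}KK^T$.

The *singular law* of a matrix is the empirical law of its $n_1$ singular values divided by $\sqrt{n_2}$. The matrix $Z$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of everything else. We write $W_2$ for the 2-Wasserstein distance. Constants $C$ do not depend on $n$, and limits of random quantities are in probability as $n\to\infty$.

## II. Turbo Message Passing for CRPCA

### A. System Model

Let $n_1\le n_2$, $n_1/n_2\to\beta\in(0,1]$ and $m/n\to\alpha\in(0,1]$.

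**Assumption 1.**

1. The entries of $S$ are i.i.d. with law $p_S$, mean zero and variance $P_S\in(0,\infty)$.
2. $L=U_L\Sigma_LV_L^T$ with Haar orthogonal $U_L,V_L$. Its singular law has uniformly bounded support and converges to a law with second moment $P_L>0$.
3. $A=U\operatorname{diag}(\sqrt{\theta_1},\dots,\sqrt{\theta_m})\,\Pi W$. Here $U,W$ are orthogonal, and $\Pi$ consists of the first $m$ rows of a uniform $n\times n$ permutation matrix. The $\theta_i$ lie in a fixed compact subset of $(0,\infty)$, and their empirical law converges to the law of a variable $\theta$.
4. $\varepsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$, and $S,U_L,V_L,\Pi,\varepsilon$ are independent.

We take $\Sigma_L,U,\theta_i,W$ deterministic. Independent random choices are covered by conditioning.

**Definition 1.** $W$ is *incoherent* if $\chi(W):=n^{-1}\sum_{a,b}W_{ab}^4\to0$.

Since $\chi(W)\le\max W_{ab}^2$, the DCT, Hadamard and Haar matrices are incoherent. A Haar $W$ gives the rotationally invariant operators of [1].

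### B. Details for the Sparse and Low-Rank Denoisers

In the sparse module, a scalar function $f$ acts entrywise. In the low-rank module, it maps $Y=\sqrt{n_2}\sum_is_iu_iv_i^T$ to $f(Y)=\sqrt{n_2}\sum_if(s_i)u_iv_i^T$.

Fix $v>0$. Let $\nu_{S,v}=p_S*\mathcal N(0,v)$, and let $\nu_{L,v}$ be the limiting singular law of $L+\sqrt vZ$. The latter exists, has compact support, and has no atoms in $(0,\infty)$ [22]. We write $\bullet$ for $S$ or $L$, and $\nu=\nu_{\bullet,v}$.

**Definition 2.** A Borel function $f$ is *regular at level $v$* if it is continuous $\nu$-almost everywhere and $|f(x)|\le C(1+|x|)$. We also require $\int f\,d\nu=0$ in the sparse module and $f(0)=0$ in the low-rank module.

Hard and soft thresholding are regular, in the sparse module after centering. So is the scalar MMSE denoiser. Indeed, the Gaussian likelihood decreases in $(S_{11}-x)^2$, so the posterior mean of $(S_{11}-x)^2$ given the observation $x$ is at most $P_S+x^2$.

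**Lemma 1 (Gaussian channel).** Let $Y=\bullet+\sqrt vZ$. There is a function $\xi=\xi_{\bullet,v}$ in the $L^2(\nu)$-closure of the regular functions such that $\int x\xi\,d\nu=1$ and, for every regular $f$,
$$\langle Z,f(Y)\rangle\to\sqrt v\int f\xi\,d\nu,$$
$$\|f(Y)-\bullet\|^2\to\operatorname{MSE}_\bullet(f,v):=\int(f-x)^2d\nu+2v\int f\xi\,d\nu-v.\tag{2}$$

*Proof.* See Appendix A. ∎

A regular $F$ is *extrinsic* if $\int F\xi\,d\nu=0$. Given a regular denoiser $f=f_{\bullet,v}$ for each level, ITMP uses the extrinsic function
$$F_{\bullet,v}=c\,(f-ax),\qquad a=\int f\xi\,d\nu,\qquad c=\frac{\int x(f-ax)\,d\nu}{\int(f-ax)^2d\nu},\tag{3}$$
with $c=0$ if the denominator vanishes. The transfer function is
$$\varphi_\bullet(v)=\operatorname{MSE}_\bullet(F_{\bullet,v},v).$$
The choice of $c$ minimizes this MSE. Comparing with $c=0$ gives $\varphi_\bullet\le P_\bullet$.

### C. Details for the Linear Denoiser

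Put
$$\kappa(v)=\alpha\,\mathbb E\frac{\theta}{v\theta+\sigma^2},\qquad \psi(v)=\frac1{\kappa(v)}-v,\qquad M_v=\frac{A^T(vAA^T+\sigma^2I)^{-1}}{\kappa(v)} .$$
Jensen's inequality gives $\psi'\ge1/\alpha-1\ge0$ and
$$\frac v\alpha\le v+\psi(v)\le\frac{v+\sigma^2\mathbb E\theta^{-1}}{\alpha}.\tag{4}$$

### D. Overall Algorithm

Start from $\tau_S^0=P_S$ and $\tau_L^0=P_L$, and write $v_t=\tau_S^t+\tau_L^t$. The SE of [1] is
$$u_t=\psi(v_{t-1})+\tau_L^{t-1},\quad w_t=\psi(v_{t-1})+\tau_S^{t-1},\quad \tau_S^t=\varphi_S(u_t),\quad\tau_L^t=\varphi_L(w_t).\tag{5}$$
Starting from $\hat S^0=\hat L^0=0$, ITMP computes
$$\begin{aligned}
\hat X^t&=\hat S^{t-1}+\hat L^{t-1}+M_{v_{t-1}}\big(y-A(\hat S^{t-1}+\hat L^{t-1})\big),\\
R_S^t&=\hat X^t-\hat L^{t-1},\qquad \hat S^t=F_{S,u_t}(R_S^t),\\
R_L^t&=\hat X^t-\hat S^{t-1},\qquad \hat L^t=F_{L,w_t}(R_L^t).
\end{aligned}\tag{6}$$

A noisy scalar observation does not determine $S_{11}$, so $\varphi_S>0$. By (4), all of $u_t,w_t,v_t$ are then positive when $\alpha<1$. When $\alpha=1$, we consider the iterations up to which they remain positive.

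## III. Asymptotic Performance Analysis

We first analyze iterations built from bounded smooth maps, and then use them to approximate ITMP.

### A. Preliminaries

We give the sparse, linear and low-rank modules the *types* 1, 2 and 3. Put $O_1=I$ and $O_2=W$.

For $x\in\mathbb R^{n_1\times n_2}$, let
$$\check x=n_2^{-1/2}\begin{pmatrix}0&x\\x^T&0\end{pmatrix}.$$
Let $\mathcal R$ be the smallest complex algebra of matrix expressions in $x_1,\dots,x_p$ that contains the two diagonal block projections and has the following property: if $R\in\mathcal R$ is real symmetric and the $c_j$ are real, then $(R+\sum_jc_j\check x_j\pm\mathrm i)^{-1}\in\mathcal R$. The expressions do not depend on $n$.

**Definition 3 (Smooth maps and test functions).**

- For $k\in\{1,2\}$, take $h:\mathbb R^p\to\mathbb R$ bounded with bounded derivatives of all orders, and apply it coordinatewise to $O_kx_1,\dots,O_kx_p$. Multiplying the result by $O_k^T$ gives a *smooth map* of type $k$. Averaging its coordinates gives a *test function* of type $k$.
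- A smooth map of type 3 is $\sqrt{n_2}$ times the upper right block of a real element of $\mathcal R$. A test function of type 3 is the real part of a polynomial in traces $n_2^{-1}\operatorname{Tr}R$ with $R\in\mathcal R$.

In each class we also allow finite linear combinations with bounded, possibly $n$-dependent, coefficients.

Let $\mathcal C=\operatorname{span}\{s(1+s^2)^{-j}:j\ge1\}$. For $f,q\in\mathcal C$, the spectral map $f(q(x_1)+x_2)$ is smooth of type 3. The Weierstrass theorem in the variable $(1+s^2)^{-1}$ shows that $\mathcal C$ is uniformly dense in $C_0(0,\infty)$.

**Definition 4 (Network).** A network has finitely many independent standard Gaussian *seeds* in $\mathbb R^n$, each with a type. Let $g_k$ be the tuple of seeds of type $k$. The network also has a finite ordered list of nodes. Node $i$ has a type $k_i$ and an output
$$Y_i=F_i(g_{k_i},X_i).$$
Here $F_i$ is a smooth map of type $k_i$. The input $X_i$ is a fixed linear combination, possibly zero, of earlier outputs of types other than $k_i$.

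The network is *admissible* if every node satisfies, with $\bar v_i=\mathbb E\|X_i-\mathbb EX_i\|^2$,
$$\|\mathbb EF_i(g_{k_i},\sqrt{\bar v_i}Z)\|\to0,\qquad \mathbb E\operatorname{tr}\partial_xF_i(g_{k_i},\sqrt{\bar v_i}Z)\to0.\tag{7}$$

A *field* is a fixed linear combination of outputs. It *avoids* type $k$ if none of these outputs has type $k$. Such a field may still depend on $g_k$ through earlier nodes.

### B. Decoupling of the Three Modules

**Lemma 2 (Decoupling).** Let $W$ be incoherent. In an admissible network, the following hold.

1. $\|\mathbb EY_i\|\to0$ for every node.
2. Let $X_1,\dots,X_p$ be fields avoiding type $k$, and put $\Sigma_{ij}=\mathbb E\langle X_i-\mathbb EX_i,X_j\rangle$. Let $(Z_1,\dots,Z_p)\sim\mathcal N(0,\Sigma\otimes I_n)$ be independent of the seeds. For every test function $\Phi$ of type $k$,
$$\Phi(g_k,X_1,\dots,X_p)-\mathbb E\Phi(g_k,Z_1,\dots,Z_p)\to0.$$
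3. $\langle Y_i,Y_j\rangle\to0$ whenever $k_i\ne k_j$.

*Proof.* See Appendix B-B. ∎

### C. Transfer Functions of the Three Denoisers

Call a random matrix $E$ *$k$-realizable with variance $\tau$* if $\|E\|^2\to\tau$ and, for every $\delta>0$, some admissible network has an output $Y$ of type $k$ with $\mathbb P(\|E-Y\|>\delta)\to0$.

For $f$ regular at level $v$, the three modules transform an input error $x$ into
$$G_1(x)=f(S+x)-S,\qquad G_2(x)=x+M_v(\varepsilon-Ax),\qquad G_3(x)=f(L+x)-L.$$

**Lemma 3 (One step).** Let Assumption 1 hold with $W$ incoherent. The model can be constructed from seeds so that $S$ and $L$ are 1- and 3-realizable, with variances $P_S$ and $P_L$, and so that the following holds.

Let $N$ be a signed sum of one or two realizable matrices whose types differ from each other and from $k$. Let $v>0$ be the sum of their variances. Then:

1. If $k=1$, the empirical law of $(S_a,N_a)$ tends to $p_S\otimes\mathcal N(0,v)$ in $W_2$. If $k=3$, the singular law of $L+N$ tends to $\nu_{L,v}$ in $W_2$.
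2. $\|G_k(N)\|^2$ tends to $\operatorname{MSE}_S(f,v)$, $\psi(v)$ or $\operatorname{MSE}_L(f,v)$, for $k=1,2,3$ respectively.
3. If $k=2$ or $f$ is extrinsic, then $G_k(N)$ is $k$-realizable.

*Proof.* See Appendix B-C. ∎

### D. SE for the Overall Algorithm

**Theorem 1 (State evolution).** Let Assumption 1 hold with $W$ incoherent. For every fixed $t\ge1$:

1. $\|\hat X^t-L-S\|^2\to\psi(v_{t-1})$, $\ \|\hat S^t-S\|^2\to\tau_S^t$, and $\|\hat L^t-L\|^2\to\tau_L^t$.
2. The empirical law of $(S_a,(R_S^t-S)_a)$ tends to $p_S\otimes\mathcal N(0,u_t)$ in $W_2$.
3. The singular law of $R_L^t$ tends to $\nu_{L,w_t}$ in $W_2$, and $\|f(R_L^t)-L\|^2\to\operatorname{MSE}_L(f,w_t)$ for every regular $f$.

Conversely, suppose that $A=\Pi W$, $\alpha<1$, $\sigma=0$, and $|S_{11}|$ is not almost surely constant. If statement 2 holds for $t=1$, then $W$ is incoherent.

*Proof.* Put $E_S^t=\hat S^t-S$, $E_X^t=\hat X^t-L-S$ and $E_L^t=\hat L^t-L$. We show by induction that they are realizable of types 1, 2 and 3, with the stated variances. This holds for $E_S^0=-S$ and $E_L^0=-L$. By (6),
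$$E_X^t=G_2(E_S^{t-1}+E_L^{t-1}),\qquad R_S^t-S=E_X^t-E_L^{t-1},\qquad R_L^t-L=E_X^t-E_S^{t-1}.$$
Apply Lemma 3 with $(k,v)=(2,v_{t-1})$, and then with $(1,u_t)$ and $(3,w_t)$. This proves statements 1–3 and advances the induction. The converse is proved in Appendix B-D. ∎

**Remark 1.** Realizability survives perturbations of norm $o(1)$. Hence $a$ and $c$ in (3) may be replaced by consistent estimates.

The best rank-$r$ denoiser, with $r/n_1\to\gamma\in(0,1)$, is covered for the same reason. Let $s_*$ be a $(1-\gamma)$-quantile of $\nu_{L,w_t}$. By statement 3, for any $\delta>0$, this denoiser agrees with hard thresholding at $s_*$ except on $o(n_1)$ singular values and on those within $\delta$ of $s_*$. Convergence in $W_2$ and the absence of positive atoms make the difference $o(1)$ in norm.

**Corollary 1 (Uncompressed model).** Let $Y=L+S$ with $L,S$ as in Assumption 1. Starting from $\hat L^0=0$, iterate
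$$R_S^t=Y-\hat L^{t-1},\quad\hat S^t=F_{S,u_t}(R_S^t),\quad R_L^t=Y-\hat S^t,\quad\hat L^t=F_{L,w_t}(R_L^t),$$
where $u_1=P_L$, $w_t=\varphi_S(u_t)$ and $u_{t+1}=\varphi_L(w_t)$. Statements 2 and 3 of Theorem 1 hold as long as these variances are positive.

*Proof.* We have $R_S^t-S=-E_L^{t-1}$ and $R_L^t-L=-E_S^t$. Apply Lemma 3 alternately with $k=1$ and $k=3$, for any incoherent $W$. ∎

Conjecture 1 of [2] is the case of the MMSE denoiser and the optimal singular value shrinker. The latter is regular, since by [2, Appendix A] it can be taken bounded, continuous and zero at the origin.

## IV. Convergence Analysis of State Evolution

In this section $\alpha\in(0,1)$.

### A. Exact Threshold for Global Convergence

Define
$$h_\bullet(z)=\sup_{0<u<z}\min\{\varphi_\bullet(u),\,z-u\},\qquad \alpha_*=\sup_{z>0}\frac{h_S(z)+h_L(z)}{z}.\tag{8}$$
If both transfer functions are continuous, nondecreasing and zero at the origin, as in [1, Assumption 4], this reads
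$$\alpha_*=\sup\Big\{\frac{\varphi_S(u)+\varphi_L(w)}{z}\ :\ z=u+\varphi_S(u)=w+\varphi_L(w)>0\Big\}.$$

**Theorem 2 (Threshold and noise sensitivity).**

1. If $\alpha>\alpha_*$, then, with no continuity or monotonicity assumption,
$$v_t\le(P_S+P_L)\Big(\frac{\alpha_*}{\alpha}\Big)^t+\frac{\alpha_*}{\alpha-\alpha_*}\,\sigma^2\,\mathbb E\theta^{-1}.$$
2. If $\varphi_S,\varphi_L$ are nondecreasing and $\alpha<\alpha_*$, then $u_t,w_t,v_t$ stay bounded away from zero, even for $\sigma=0$.
3. If $\varphi_S,\varphi_L$ are nondecreasing, $\alpha>\alpha_*$ and $\theta\equiv1$, then
$$\sup_{\sigma>0}\ \limsup_{t\to\infty}\frac{v_t}{\sigma^2}=\frac{\alpha_*}{\alpha-\alpha_*}.$$

By Theorem 1, $v_t$ is the limit of $\|\hat S^t-S\|^2+\|\hat L^t-L\|^2$. Thus Theorem 2 describes the algorithm itself. The threshold is the same for all incoherent $W$ and all laws of $\theta$.

### B. Proof of Theorem 2

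Put $H=h_S+h_L$ and $\Theta(v)=v+\psi(v)$. Each $h_\bullet$ is nondecreasing, and $h_\bullet(z)\le\min(z,P_\bullet)$. Definition (8) gives
$$0<u<z-h_\bullet(z)\ \Longrightarrow\ \varphi_\bullet(u)\le h_\bullet(z).\tag{9}$$
If $\varphi_\bullet$ is nondecreasing, then also
$$u>z-h_\bullet(z)\ \Longrightarrow\ \varphi_\bullet(u)\ge h_\bullet(z).\tag{10}$$
Indeed, a point $u'$ attaining the supremum in (8) to within a small $\delta$ satisfies $u'\le z-h_\bullet(z)+\delta<u$ and $\varphi_\bullet(u')\ge h_\bullet(z)-\delta$.

*Upper bound.* Let $q=\alpha_*/\alpha<1$, $s=\sigma^2\mathbb E\theta^{-1}$ and $\delta>0$. Set
$$z_t=q^{t-1}\frac{v_0}{\alpha}+\frac{s}{\alpha-\alpha_*}+\delta .$$
This sequence decreases. By (4), $z_1>\Theta(v_0)$ and $z_{t+1}>(\alpha_*z_t+s)/\alpha\ge\Theta(H(z_t))$.

We claim that $\tau_\bullet^t\le h_\bullet(z_t)$ for all $t\ge1$. First, $u_1=\Theta(v_0)-P_S<z_1-h_S(z_1)$. Next, if the claim holds at time $t$, monotonicity of $\psi$ gives
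$$u_{t+1}\le\psi(H(z_t))+h_L(z_t)=\Theta(H(z_t))-h_S(z_t)<z_{t+1}-h_S(z_{t+1}).$$
The same bounds hold for $w_1$ and $w_{t+1}$ with $S$ and $L$ exchanged, so (9) proves the claim. Hence $v_t\le\alpha_*z_t$, and $\delta\downarrow0$ gives statement 1.

*Lower bound.* Suppose that $\Theta(H(z))>z$ for some $z$. We have $\tau_\bullet^0\ge h_\bullet(z)$. If $\tau_\bullet^t\ge h_\bullet(z)$ for both modules, then
$$u_{t+1}\ge\Theta(H(z))-h_S(z)>z-h_S(z),$$
and likewise for $w_{t+1}$. By (10), $\tau^{t+1}_\bullet\ge h_\bullet(z)$. Therefore $v_t\ge H(z)>0$ and $u_t,w_t\ge\Theta(H(z))-z>0$ for all $t$.

If $\alpha<\alpha_*$, such a $z$ exists by (4). This proves statement 2.

In the setting of statement 3, any $z$ qualifies once $\sigma^2>\alpha z-H(z)$. The supremum in question is therefore at least
$$\sup_z\frac{H(z)}{\alpha z-H(z)}=\frac{\alpha_*}{\alpha-\alpha_*}.$$
Statement 1 gives the reverse inequality. ∎

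### C. The Best Threshold over All Denoisers

Let $J_\bullet(v)=\int\xi_{\bullet,v}^2\,d\nu_{\bullet,v}$. An extrinsic $F$ satisfies $\int(x-F)\xi\,d\nu=1$. By (2) and Cauchy–Schwarz,
$$\inf_{F\text{ extrinsic}}\operatorname{MSE}_\bullet(F,v)=\varphi_\bullet^{\rm opt}(v):=\frac1{J_\bullet(v)}-v.\tag{11}$$
Equality holds because $\xi$ is a limit of regular functions. Let $\alpha_{\rm opt}$ be the value of (8) for $\varphi_S^{\rm opt}$ and $\varphi_L^{\rm opt}$.

**Lemma 4.** Both functions $\varphi_\bullet^{\rm opt}$ are nondecreasing.

This is a Stam-type inequality [25]. Versions for the explicit optimal denoisers appear in [7] and [2, Lemma 2]. Appendix C-A gives a direct proof.

**Theorem 3 (Optimal threshold).** Let $\sigma=0$. If $\alpha>\alpha_{\rm opt}$, some choice of regular denoisers makes $v_t\to0$ geometrically. If $\alpha<\alpha_{\rm opt}$, then $\inf_tv_t>0$ for every choice, even one that changes with $t$.

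*Proof.* For $\delta>0$, choose denoisers with $\varphi_\bullet(v)\le\varphi_\bullet^{\rm opt}(v)+\delta v$ at every level. By (8), $\alpha_*\le\alpha_{\rm opt}+2\delta$, so Theorem 2 gives the first claim.

Every choice of denoisers satisfies $\tau_S^t\ge\varphi_S^{\rm opt}(u_t)$ and $\tau_L^t\ge\varphi_L^{\rm opt}(w_t)$. By Lemma 4, the lower-bound induction above applies with $\varphi_\bullet^{\rm opt}$. ∎

## V. Comparison with the Earlier Conditions

The necessary condition in [1] uses the constant
$$\alpha_{nec}=\sup_{x>0}\frac{\varphi_S(x)+\varphi_L(x)}{x+\varphi_S(x)+\varphi_L(x)}.$$
Taking $z=x+\varphi_S(x)+\varphi_L(x)$ in (8) shows that $\alpha_{nec}\le\alpha_*$.

The sufficient condition in [1] requires, among other things, $\alpha>\alpha_1=\sup_x\varphi_S'(x)/(1+\varphi_S'(x))$. This can be far from sharp for the denoisers used in the experiments of [1].

**Proposition 1.** Let $p_S=(1-\rho)\delta_0+\frac\rho2(\delta_1+\delta_{-1})$, and let $L$ have rank $r$ with $r/n_1\to\gamma\in(0,\rho]$. Use the MMSE and best rank-$r$ denoisers. For small $\rho$,
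$$\alpha_*\le2\rho\log(e/\rho)+32\gamma ,$$
and $\alpha_1/\alpha_*\to\infty$ as $\rho\to0$.

*Proof.* See Appendix C-B. ∎

## VI. Conclusions

The SE of ITMP follows from the signal and measurement model alone, including for the subsampled DCT. Its recovery threshold is given by (8).

All results take $n\to\infty$ before $t\to\infty$, and concern denoisers of at most linear growth. We do not decide the boundary case $\alpha=\alpha_*$. Theorem 3 optimizes over the denoisers of ITMP and makes no claim about other algorithms.

## Appendix A. Proof of Lemma 1

For $S$, take $\xi(x)=\mathbb E[Z_{11}\mid Y_{11}=x]/\sqrt v$ and use the law of large numbers.

For $L$, first let $f\in\mathcal C$. Given $L$, the variance of $\langle Z,f(Y)\rangle$ is $O(1/n)$ by the Gaussian Poincaré inequality. Stein's identity and the divergence formula for spectral maps [23, Theorem IV.3] show that its conditional mean tends to $\sqrt v\,\ell(f)$, where, as in [1],
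$$\ell(f)=(1-\beta)\int\frac{f(s)}s\,d\nu(s)+\beta\iint\frac{sf(s)-s'f(s')}{s^2-s'^2}\,d\nu(s)\,d\nu(s').$$
Both integrands extend to bounded continuous functions.

Cauchy–Schwarz gives $\sqrt v\,|\ell(f)|\le\|f\|_{L^2(\nu)}$. Hence $\ell$ is represented by some $\xi$ in the closure of $\mathcal C$. Every regular $f$ lies in this closure, and $\|f(Y)-\tilde f(Y)\|\to\|f-\tilde f\|_{L^2(\nu)}$ for $\tilde f\in\mathcal C$. The first limit therefore extends to all regular $f$.

In both modules, $f(x)=x$ gives $\int x\xi\,d\nu=1$. Expanding $\|f(Y)-Y+\sqrt vZ\|^2$ gives (2). ∎

## Appendix B. Proofs Related to the State Evolution

### A. Useful Lemmas

Let $\omega,\omega'$ be independent standard Gaussian vectors, and put $\omega_\eta=\eta\omega+\sqrt{1-\eta^2}\,\omega'$. For smooth Lipschitz $f,g$, we use the covariance identity [16], [17] and the $L^6$ Poincaré inequality [24]:
$$\operatorname{Cov}(f,g)=\int_0^1\mathbb E\big[\nabla f(\omega_\eta)\cdot\nabla g(\omega)\big]d\eta,\tag{12}$$
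$$\mathbb E(f-\mathbb Ef)^6\le C\,\mathbb E|\nabla f|^6.\tag{13}$$

We define three classes of operators on $\mathbb R^n$ that depend smoothly on $\omega$.

- For $k\in\{1,2\}$, the class $\mathcal A_k$ consists of the operators $O_k^T\operatorname{diag}(d(\omega))O_k$ with $\max_a|d_a|\le C$ and $|d(\omega)-d(\omega')|\le C|\omega-\omega'|$.
- The class $\mathcal A_3$ consists of the operators $K$ with $\|K\|_{op}\le C$ and $\|K(\omega)-K(\omega')\|_{op}\le Cn^{-1/4}|\omega-\omega'|$.

Each class is a unital algebra closed under transposition. The class $\mathcal A_3$ contains all bounded deterministic operators.

A *local operator* of type $k$ is a finite product of partial Jacobians of smooth maps of type $k$ and their transposes, each evaluated at linear combinations of the arguments.

**Lemma 5.** Let $F,F'$ be smooth maps, $\Phi$ a test function and $K$ a local operator, all of type $k$.

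1. $F$ is $C$-Lipschitz, $\|F\|\le C$, $|\Phi|\le C$ and $|\nabla\Phi|\le Cn^{-1/2}$.
2. $\langle F,F'\rangle$ and $\operatorname{tr}K$ are test functions of type $k$.
3. If the arguments are smooth $C$-Lipschitz functions of $\omega$, then $K$ and the $n\times n$ blocks of $n\nabla^2\Phi$ belong to $\mathcal A_k$.
4. If the arguments have law $\mathcal N(0,\Sigma\otimes I_n)$, then $\mathbb EK$ is a multiple of $I$. For $k=3$, also $\mathbb EF=0$.

*Proof.* For $k\in\{1,2\}$, both $K$ and the blocks of $n\nabla^2\Phi$ are diagonal in the basis $O_k$. Their $a$th entries are a common smooth function of the $a$th coordinates of the arguments. All claims follow.

Let $k=3$. Elements of $\mathcal R$ have bounded operator norm. By the resolvent identity, the $j$th derivative of $R\in\mathcal R$ is a finite sum of products $R_0\check\Delta_1R_1\cdots\check\Delta_jR_j$. Here $R_l\in\mathcal R$, the $\Delta_l$ are the directions of differentiation in some order, and $|\check\Delta|\le Cn^{-1/4}|\Delta|$.

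Hence the first three derivatives of $n_2^{-1}\operatorname{Tr}R$, as multilinear forms, have norms $O(n^{-1/2})$, $O(n^{-1})$ and $O(n^{-5/4})$. Products of traces obey the same bounds. This proves the claims about $\Phi$.

Similarly, $K$ is a finite sum of maps $\Delta\mapsto P\Delta Q$ and $\Delta\mapsto P\Delta^TQ$, where $P,Q$ are blocks of elements of $\mathcal R$. This gives the rest of statements 1 and 3. The two maps have traces $\operatorname{Tr}P\operatorname{Tr}Q$ and $\operatorname{Tr}PQ^T$, and $\langle F,F'\rangle$ has the form $n_1^{-1}\operatorname{Tr}PQ^T$. Since $\mathcal R$ is closed under transposition, statement 2 follows.

Finally, apply $x\mapsto UxV^T$, with $U,V$ orthogonal, to every argument. This preserves their Gaussian law, transforms $F$ by the same map, and conjugates $K$ by it. These maps include $-I$ and span all operators on $\mathbb R^n$. Statement 4 follows. ∎

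Call an operator $K$ *centered* if $\|\mathbb EK\|_2\to0$. A *reduced word* is a product $M=K_1\cdots K_p$, $p\ge1$, of centered letters $K_j\in\mathcal A_{k_j}$ with $k_j\ne k_{j+1}$. No independence among the letters is assumed.

**Lemma 6 (Freeness).** Let $W$ be incoherent. Every reduced word $M$ is centered. If $B\in\mathcal A_k$ and the first or the last letter of $M$ has type other than $k$, then $\mathbb E\operatorname{tr}(MB)\to0$.

*Proof.* For $k,l\in\{1,2\}$, put
$$Q_{kl}(M)=\frac1n\sum_{a,b}\mathbb E\,(O_kMO_l^T)_{ab}^6 .$$
For $k\ne l$, we have $Q_{kl}(I)\le\chi(W)\to0$.

We prove by induction on $p$ that $M$ is centered and that, for $k\in\{1,2\}\setminus\{k_1\}$, $l\in\{1,2\}$ and $B\in\mathcal A_3$,
$$\frac1n\sum_{a,b}\mathbb E(\Xi_{ab}-\mathbb E\Xi_{ab})^6\to0,\qquad\text{where }\Xi=O_kMB,\tag{14}$$
$$Q_{kl}(M)\to0.\tag{15}$$

*Step 1: proof of (14).* Apply (13) to $\Xi_{ab}$ and differentiate one factor at a time. A factor in $\mathcal A_3$ contributes a gradient of norm $O(n^{-1/4})$. Its contribution to (14) is $O(n\cdot n^{-3/2})$. In particular, (14) holds for the empty word.

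Now consider a letter $K_j$ with $k_j\in\{1,2\}$. Write $\Xi=P\operatorname{diag}(d)\,T$, where
$$P=O_kK_1\cdots K_{j-1}O_{k_j}^T,\qquad T=O_{k_j}K_{j+1}\cdots K_pB.$$
Since $d$ is Lipschitz, this letter contributes a gradient of squared norm at most $C\sum_cP_{ac}^2T_{cb}^2$. The rows and columns of $T$ have bounded norm. Hölder's inequality therefore gives
$$\sum_b\Big(\sum_cP_{ac}^2T_{cb}^2\Big)^3\le C\sum_{b,c}P_{ac}^6T_{cb}^2\le C\sum_cP_{ac}^6 .$$
The contribution to (14) is thus at most $CQ_{kk_j}(K_1\cdots K_{j-1})$. It vanishes by incoherence if $j=1$, and by induction if $j>1$.

Apply (14) with $BO_k^T$ in place of $B$, and keep only the diagonal entries. By Hölder's inequality, every $D\in\mathcal A_k$ then satisfies
$$\mathbb E\operatorname{tr}(DMB)-\operatorname{tr}\big(\mathbb ED\;\mathbb E[MB]\big)\to0.\tag{16}$$

*Step 2: $M$ is centered.* This is given for $p=1$. Let $p\ge2$ and $B_0=(\mathbb EM)^T$, so that $\|\mathbb EM\|_2^2=\mathbb E\operatorname{tr}(MB_0)$.

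If $k_1\ne3$, apply (16) to the word $K_2\cdots K_p$ with $D=K_1$ and $B=B_0$. If $k_1=3$, apply it to the possibly empty word $K_3\cdots K_p$ with $D=K_2$ and $B=B_0K_1$. In both cases $D$ is centered, so the trace tends to zero.

*Step 3: proof of (15).* The entries of $O_k(\mathbb EM)O_l^T$ are bounded, so the sum of their sixth powers is at most $Cn\|\mathbb EM\|_2^2$. Together with (14) for $B=O_l^T$, this gives (15) and completes the induction.

*Step 4: the last claim.* By transposition, we may assume $k_1\ne k$. If $k\in\{1,2\}$, then (16) gives $\mathbb E\operatorname{tr}(BM)=\operatorname{tr}(\mathbb EB\,\mathbb EM)+o(1)\to0$. If $k=3$, apply (16) to $K_2\cdots K_p$ with the centered operator $D=K_1$. ∎

### B. Proof of Lemma 2

Let $\omega$ collect the seeds. By Lemma 5, fields are $C$-Lipschitz in $\omega$ and bounded in $\|\cdot\|$. The quantities in statements 2 and 3 therefore have variance $O(1/n)$, and it suffices to treat their expectations.

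The *depth* of a field is the largest depth of its nodes, and is zero for the zero field. The depth of a node is one plus the depth of its input. We prove statement 2 by induction on the depth $d$ of the fields, simultaneously for all admissible networks. The case $d=0$ is trivial. Assume the statement for depths below $d$.

*Step 1: means of outputs and Jacobians.* Let $K$ be a local operator of type $l$, evaluated at $g_l$ and at fields of depth below $d$ that avoid $l$. By Lemma 5, replacing these fields by their Gaussian counterparts gives an operator with mean $cI$ for a bounded scalar $c$. We claim that
$$\|\mathbb EK-cI\|_2\to0.\tag{17}$$

Adjoin an independent copy of the network, and let $K'$ be the copy of $K$. Then
$$\|\mathbb EK-cI\|_2^2=\mathbb E\operatorname{tr}(KK'^T)-2c\,\mathbb E\operatorname{tr}K+c^2.$$
Both traces are test functions in the doubled network, which is admissible. The Gaussian counterparts of the two copies are independent. By the induction hypothesis, the right side is $c^2-2c^2+c^2+o(1)$, which proves (17).

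The same argument applies to $\|\mathbb EY_i\|^2=\mathbb E\langle Y_i,Y_i'\rangle$. Together with (7), we obtain two facts for every node of depth at most $d$: its mean satisfies $\|\mathbb EY_i\|\to0$, and its input Jacobian $\partial_xF_i$ is centered.

Now fix $\eta$. Two copies of the network, run on $\omega_\eta$ and on $\omega$, form an admissible network with seeds $(\omega,\omega')$ and unchanged depths. Hence (17) also holds for $K=J(\omega_\eta)J'(\omega)^T$, where $J,J'$ are input or seed Jacobians of two nodes of the same type and of depth at most $d$.

*Step 2: the covariance operator.* Let $X_1,\dots,X_p$ avoid $k$ and have depth at most $d$. For a seed $g$, the chain rule writes $\partial_gX_i$ as a finite linear combination of chains $J_1\cdots J_r$ with three properties:

- consecutive factors have different types, and $J_1$ is not of type $k$;
- $J_1,\dots,J_{r-1}$ are input Jacobians, and hence centered;
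- $J_r$ is a seed Jacobian, of the same type as $g$.

Consider
$$\Gamma_{ij}=\sum_g\partial_gX_i(\omega_\eta)\,\partial_gX_j(\omega)^T.$$
Its terms have the form $J_1\cdots J_rJ_s'^T\cdots J_1'^T$, and the two middle factors have the same type. By Step 1, their product is a bounded deterministic scalar plus a centered letter of that type.

The centered letter yields a reduced word. The scalar yields a shorter product in which all factors are centered. Repeat this splitting as long as two factors of the same type meet in the middle. It follows that $\Gamma_{ij}$ is a linear combination, with bounded deterministic coefficients, of $I$ and of reduced words whose first or last letter is not of type $k$. Lemma 6 gives
$$\mathbb E\operatorname{tr}(\Gamma_{ij}B)-\mathbb E\operatorname{tr}\Gamma_{ij}\;\mathbb E\operatorname{tr}B\to0\qquad(B\in\mathcal A_k).\tag{18}$$

If $g$ has type $k$, then every chain has $r\ge2$ and $J_rB\in\mathcal A_k$. Lemma 6 also gives
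$$\mathbb E\operatorname{tr}\big(\partial_gX_i(\omega_\eta)B\big)\to0\qquad(B\in\mathcal A_k).\tag{19}$$
In (18) and (19), $B$ may depend on additional Gaussian variables. Finally, (12) gives $\int_0^1\mathbb E\operatorname{tr}\Gamma_{ij}\,d\eta=\Sigma_{ij}$.

*Step 3: interpolation.* Put $V_i=X_i\cos\phi+Z_i\sin\phi$ for $\phi\in[0,\pi/2]$. Then
$$\frac d{d\phi}\mathbb E\Phi(g_k,V)=\sum_i\mathbb E\big[\nabla_i\Phi\cdot(Z_i\cos\phi-X_i\sin\phi)\big].\tag{20}$$
By Lemma 5, the operators $B_{ij}=n\,\partial_{x_j}\nabla_i\Phi$ and $B_{ig}=n\,\partial_g\nabla_i\Phi$, evaluated at $(g_k,V)$, belong to $\mathcal A_k$. Gaussian integration by parts gives
$$\mathbb E[\nabla_i\Phi\cdot Z_i]=\sin\phi\sum_j\Sigma_{ij}\,\mathbb E\operatorname{tr}B_{ij}.$$

By Step 1, $|\mathbb E\nabla_i\Phi\cdot\mathbb EX_i|\le C\|\mathbb EX_i\|\to0$. Applying (12) conditionally on the $Z_j$ therefore gives
$$\mathbb E[\nabla_i\Phi\cdot X_i]=\int_0^1\Big(\cos\phi\sum_j\mathbb E\operatorname{tr}(\Gamma_{ij}B_{ij}^T)+\sum_{g\in g_k}\mathbb E\operatorname{tr}\big(\partial_gX_i(\omega_\eta)B_{ig}^T\big)\Big)d\eta+o(1).$$
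By (18), (19) and bounded convergence, this equals $\cos\phi\sum_j\Sigma_{ij}\mathbb E\operatorname{tr}B_{ij}+o(1)$.

The two terms in (20) thus cancel in the limit. The derivative is uniformly bounded, so integrating over $\phi$ completes the induction. Statements 1 and 2 follow.

For statement 3, carry out Step 2 with $Y_i,Y_j$ in place of $X_i,X_j$. The outermost factors have different types, so the identity term cannot occur. All remaining terms are reduced words and hence centered. By (12) and statement 1, $\mathbb E\langle Y_i,Y_j\rangle\to0$. ∎

### C. Proof of Lemma 3

*Step 1: construction from seeds.* Use one seed $g_1$ of type 1, two seeds $g_2',g_2''$ of type 2, and one seed $g_3$ of type 3.

Obtain $S$ from $g_1$ by the entrywise quantile transform. Give $L$ the singular vectors of $g_3$, matching the order of the singular values.

Write $A^TA=W^T\operatorname{diag}(\lambda)W$, where $\lambda$ is a uniform arrangement of $\theta_1,\dots,\theta_m$ and $n-m$ zeros. Generate $\Pi$ from the ranks of $Wg_2'$, so that $\lambda$ has the same order as $Wg_2'$. Finally, let $\zeta=Wg_2''$ and $\varepsilon=\sigma U\Pi\zeta$. This gives the joint law in Assumption 1.

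For every $\delta>0$, each of $S$, $W^T\lambda$ and $L$ is within $\delta$ of a smooth map $q$ of its seed, with probability tending to one. For $S$, this follows from density in $L^2$. For $\lambda$ and $L$, the squared distance tends to $\int_0^1(Q-q\circ Q_0)^2$, where $Q$ and $Q_0$ are the limiting quantile functions of the target and the seed. The limiting law of the seed is Gaussian or of Marchenko–Pastur type, and has no atoms. So this integral can be made arbitrarily small, with $q\in\mathcal C$ in the case of $L$.

After centering, the approximations of $S$ and $L$ are admissible nodes with no input. Thus $S$ and $L$ are realizable.

In this construction,
$$(WG_2(x))_a=b(\lambda_a)(Wx)_a+\tilde b(\lambda_a)\zeta_a,$$
where
$$b(\lambda)=1-\frac{\lambda}{\kappa(v)(v\lambda+\sigma^2)},\qquad \tilde b(\lambda)=\frac{\sigma\sqrt\lambda}{\kappa(v)(v\lambda+\sigma^2)},$$
with $0/0=0$. Both functions are bounded and continuous on a fixed compact set containing all $\lambda_a$. Under the limiting law of $\lambda$, direct computation gives
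$$\mathbb Eb=0,\qquad v\,\mathbb Eb^2+\mathbb E\tilde b^2=\psi(v).\tag{21}$$

*Step 2: limit laws.* A union of admissible networks on the same seeds is admissible. Hence $N$ is approximated arbitrarily well by fields $\tilde N$ that avoid $k$.

Statement 3 of Lemma 2 gives $\|N\|^2\to v$. Statement 1 and concentration show that $\tilde v=\mathbb E\|\tilde N-\mathbb E\tilde N\|^2$ can be made arbitrarily close to $v$ for large $n$. Test functions are Lipschitz for $\|\cdot\|$, so statement 2 yields
$$\Phi(g_k,N)-\Phi(g_k,\sqrt vZ)\to0\tag{22}$$
for every test function of type $k$.

For $k=1$, (22) and Step 1 give the weak limit of the empirical law of $(S_a,N_a)$. For $k=2$, they show that the empirical law of $(\lambda_a,\zeta_a,(WN)_a)$ has a product limit with third marginal $\mathcal N(0,v)$. The second moments converge, so both limits hold in $W_2$.

For $k=3$, integrate $(1+s^2)^{-j}$, $j\ge1$, against the singular laws of $x$ and of $q(g_3)+x$. These are test functions, and they determine weak convergence. Letting $q(g_3)$ approach $L$, we find that $N$ and $L+N$ have the same limiting singular laws as $\sqrt vZ$ and $L+\sqrt vZ$.

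Since $\|N\|^2\to v$, the convergence for $N$ holds in $W_2$. Weyl's inequality gives $s_i(L+N)\le s_i(N)+C$ for the normalized singular values. Their squares are therefore uniformly integrable for $L+N$ as well. This proves statement 1.

*Step 3: the output variance.* For every $\delta>0$, there is a smooth map $\tilde F$ of type $k$ such that, with probability tending to one,
$$\|G_k(x)-\tilde F(g_k,x)\|\le\delta\quad\text{for both }x=N\text{ and }x=\sqrt vZ.\tag{23}$$

For $k\in\{1,3\}$, take $\tilde F=\tilde f(q(g_k)+x)-q(g_k)$. First choose a smooth bounded $\tilde f$, in $\mathcal C$ if $k=3$, close to $f$ in $L^2(\nu)$. Then choose $q$ accurately enough in terms of $\operatorname{Lip}(\tilde f)$. Step 2 applies to $(f-\tilde f)^2$ because this function is $\nu$-a.e. continuous and has quadratic growth.

For $k=2$, first approximate $b(\lambda)x+\tilde b(\lambda)\zeta$ in $L^2$ of the limiting law by a smooth compactly supported function. Then replace $\lambda$ by its approximation from Step 1.

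Now $\|\tilde F\|^2$ is a test function. By (22) and (23), $\|G_k(N)\|^2$ has the same limit as $\|G_k(\sqrt vZ)\|^2$. Lemma 1 and (21) identify this limit, which proves statement 2.

*Step 4: realizability.* By Lemma 1 and the extrinsic property, or by (21), we have $\langle Z,G_k(\sqrt vZ)\rangle\to0$. For $k\in\{1,2\}$, the average coordinate of $O_kG_k(\sqrt vZ)$ also tends to zero.

Given $\tilde F$, choose $\tilde N$ so that $\|N-\tilde N\|$ and $|\sqrt{\tilde v}-\sqrt v|$ are at most $\delta/(1+\operatorname{Lip}\tilde F)$, with probability tending to one. By (23) and Stein's identity,
$$\mathbb E\operatorname{tr}\partial_x\tilde F(g_k,\sqrt{\tilde v}Z)=\tilde v^{-1/2}\,\mathbb E\langle Z,\tilde F(g_k,\sqrt{\tilde v}Z)\rangle=O(\delta)+o(1).$$
The mean of $\tilde F(g_k,\sqrt{\tilde v}Z)$ is zero for $k=3$. For $k\in\{1,2\}$, it equals $c_0O_k^T\mathbf 1$ with $c_0=O(\delta)+o(1)$.

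Let $F_0$ be the smooth map of type $k$ defined by $x/(1+x^2)$. At $\sqrt{\tilde v}Z$ it has mean zero, and $\mathbb E\langle Z,F_0(\sqrt{\tilde v}Z)\rangle$ is bounded away from zero. Subtract from $\tilde F$ its mean and a multiple $c_1F_0$, with $c_1=O(\delta)+o(1)$, so that both quantities in (7) vanish.

With input $\tilde N$, this gives an admissible node whose output is within $O(\delta)$ of $G_k(N)$ with probability tending to one. Statement 3 follows. ∎

### D. Proof of the Converse in Theorem 1

Put $T=A^TA/\alpha-I$. Then
$$e:=R_S^1-S=L+T(L+S).$$
Write $e_a=T_{aa}S_a+e_a'$. Given $\Pi$, the variable $e_a'$ has mean zero and is independent of $S_a$.

Choose a bounded continuous $h$ with $\mathbb Eh(S_a)=0$ and $\mathbb E[h(S_a)S_a^2]>0$. A centered truncation of $s^2$ has these properties. Then
$$\mathbb E\,\frac1n\sum_ah(S_a)e_a^2=\mathbb E[h(S_{11})S_{11}^2]\cdot\frac1n\sum_a\mathbb ET_{aa}^2 .$$
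Statement 2 makes the average on the left tend to zero in probability. That average is bounded in absolute value by $C(1+\|S\|^2)$, so it is uniformly integrable. Hence $n^{-1}\sum_a\mathbb ET_{aa}^2\to0$.

The variance formula for sampling without replacement gives
$$\frac1n\sum_a\operatorname{Var}T_{aa}=\frac{m(n-m)}{\alpha^2n(n-1)}\Big(\chi(W)-\frac1n\Big).$$
Since $\alpha<1$, it follows that $\chi(W)\to0$. ∎

## Appendix C. Proofs Related to the Convergence Analysis

### A. Proof of Lemma 4

Fix $v,d>0$. Let $G$ be a bounded smooth Lipschitz function, in $\mathcal C$ for the low-rank module, with $\int G\,\xi_{\bullet,v+d}\,d\nu_{\bullet,v+d}=1$. The infimum of $\int G^2d\nu_{\bullet,v+d}$ over such $G$ is $1/J_\bullet(v+d)$.

Let $Y=\bullet+\sqrt vZ$, let $Z'$ be an independent copy of $Z$, and put $\bar G(Y)=\mathbb E_{Z'}G(Y+\sqrt dZ')$. Stein's identity and Lemma 1 give
$$\mathbb E\langle Z,\bar G(Y)\rangle\to\sqrt v,\qquad \mathbb E\langle Z',G(Y+\sqrt dZ')-\bar G(Y)\rangle\to\sqrt d .$$
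Orthogonality and Cauchy–Schwarz then give
$$\int G^2d\nu_{\bullet,v+d}\ge\mathbb E\|\bar G(Y)\|^2+d-o(1).$$

It remains to show that $\mathbb E\|\bar G(Y)\|^2\ge1/J_\bullet(v)-o(1)$ along a subsequence. In the sparse module, $\bar G$ is a scalar function with $\int\bar G\xi\,d\nu=1$, so Cauchy–Schwarz suffices.

In the low-rank module, $\bar G$ is $C$-Lipschitz and commutes with every map $x\mapsto UxV^T$. Let $Y_0$ be the diagonal matrix whose normalized singular values $s_i$ are the quantiles of $\nu_{L,v}$. Sign symmetries make $\bar G(Y_0)$ diagonal, with bounded normalized entries $r_i$. Exchanging two indices gives $|r_i-r_j|\le C|s_i-s_j|$, and changing the sign of a row gives $|r_i|\le Cs_i$.

Hence $r_i=f_n(s_i)$ for uniformly bounded $C$-Lipschitz functions $f_n$ with $f_n(0)=0$. Along a subsequence, $f_n\to f$ locally uniformly. The singular law of $Y$ tends to $\nu_{L,v}$ in $W_2$, so equivariance and the Lipschitz bounds give $\mathbb E\|\bar G(Y)-f(Y)\|^2\to0$. By Lemma 1, $\int f\xi\,d\nu=1$, and therefore $\int f^2d\nu\ge1/J_L(v)$.

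Taking the infimum over $G$ gives $1/J_\bullet(v+d)\ge1/J_\bullet(v)+d$, which is the claim. ∎

### B. Proof of Proposition 1

Suppose that $\operatorname{MSE}_\bullet(f,v)\le dv$ at every level, with $d<1$. By Lemma 1 and Cauchy–Schwarz, the coefficient $a$ in (3) satisfies $a^2\le d$. Comparing the optimal $c$ with $1/(1-a)$ gives
$$\varphi_\bullet(v)\le\frac{d-a^2}{(1-a)^2}\,v\le\frac d{1-d}\,v.$$
By (8), $h_\bullet(z)\le dz$.

Soft thresholding at $\ell\sqrt v$ has MSE at most $v[\rho(1+\ell^2)+e^{-\ell^2/2}]$. Taking $\ell^2=2\log(1/\rho)$ shows that $d=2\rho\log(e/\rho)$ is valid for the MMSE denoiser.

The error of the best rank-$r$ denoiser has rank at most $2r$ and operator norm at most $2\sqrt v\|Z\|_{op}$. Since $\|Z\|_{op}^2\le(4+o(1))n_2$, the value $d=32\gamma$ is valid for it. This proves the bound on $\alpha_*$.

For the lower bound on $\alpha_1$, note that the MMSE denoiser at level $u$ is
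$$f(x)=\frac{\rho e^{-1/(2u)}\sinh(x/u)}{1-\rho+\rho e^{-1/(2u)}\cosh(x/u)}.$$
Its MSE is $\mathsf m(u)=\rho\,(1-\mathbb Ef(1+\sqrt uZ_{11}))$, and (3) gives $\varphi_S(u)=(1/\mathsf m(u)-1/u)^{-1}$.

Fix $\delta\in(0,1)$ and put $u_\pm=(1\pm\delta)/(2\log(1/\rho))$. As $\rho\to0$, the quantity $\rho\exp(1/(2u)+Z_{11}/\sqrt u)$ tends to $0$ at $u_+$ and to $\infty$ at $u_-$. Hence $f(1+\sqrt uZ_{11})$ tends to $0$ and to $1$, respectively. Since $|f|\le1$, we obtain $\varphi_S(u_+)-\varphi_S(u_-)=(1+o(1))\rho$.

The mean value theorem now gives $\alpha_1\ge(1+o(1))\,\delta^{-1}\rho\log(1/\rho)$. Since $\delta$ is arbitrary and $\gamma\le\rho$, it follows that $\alpha_1/\alpha_*\to\infty$. ∎
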